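\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}

\title{\large\sc Limit Spectra of Sample Covariance Matrices\\ with Prescribed Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $p$ and the sample size $n$ grow with $p/n\to\gamma$, the Marchenko--Pastur equation turns a population spectral distribution (PSD) into a limit empirical spectral distribution (ESD). For a given PSD, a classical recipe finds the support of the ESD. We ask which supports can occur.

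We give the complete answer for PSDs with compact support in $(0,\infty)$ and every $\gamma\ne1$. A bounded open set $U$ with $\inf U>0$ is the set where the density of some ESD is positive if and only if $\min(\gamma,1)/|1-\gamma|\le C(U)$. Here $C(U)$ is the total mass of the solution of an explicit \emph{linear} integral equation, which is a contraction with factor $1/2$. No regularity of $U$ is required. At equality the PSD is unique and has one atom for each component of $U$. Its ESD, suitably normalized, dominates pointwise every ESD that fits in $U$. Near equality we prove a sharp stability bound for the PSD. The proof factors all Marchenko--Pastur maps with a given support through a single map, and then applies the Schwarz lemma.

It follows that an ESD can have infinitely many clusters, that the boundary of its support can have positive measure, and that the edges alone determine both the PSD and $\gamma$ when the population eigenvalues separate.
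\end{abstract}

\section{Introduction}

The eigenvalues of a large sample covariance matrix fall into clusters. The positions of these clusters are the first thing one reads off a histogram. They decide which eigenvalues count as outliers. They are also the starting point for estimating population eigenvalues \cite{mestre} and for the theory of fluctuations at the edges \cite{hhn,ky}.

To fix the model, let the rows of the $n\times p$ matrix $\mathbf X$ be $\Sigma^{1/2}\mathbf y_i$, where all entries of the $\mathbf y_i$ are iid with mean zero and variance one. Suppose that $p/n\to\gamma$ and that the eigenvalue distribution of $\Sigma$ tends to a population spectral distribution (PSD) $H$. Then the eigenvalue distribution of $n^{-1}\mathbf X^\top\mathbf X$ tends almost surely to a limit empirical spectral distribution (ESD) $F$ \cite{mp,silverstein}.

Silverstein and Choi \cite{sc} showed how to find the support of $F$ from $H$. Dobriban \cite{dobriban} built the algorithm \textsc{Spectrode} on their criterion and proved its convergence when $H$ has finitely many atoms. His proof uses the fact that the support is then a finite union of intervals. He singled out the structure of the support for general PSDs as the missing ingredient for going further \cite[Section 3.4]{dobriban}. Work on edge fluctuations meets the same difficulty and assumes regularity of the edges \cite{hhn,ky}.

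In this paper we determine all possible supports. There is one obstruction, a sharp inequality between $\gamma$ and a capacity of the set. Although the Marchenko--Pastur equation is nonlinear, this capacity comes from a linear equation. The same equation gives the largest density that the set can carry and the population that produces it.

We begin with two examples and a summary, and then state the theorems.

\subsection{Two examples}\label{sec:examples}

First let $U=(l,u)$ with $l>0$, and put
\[
\Gamma=\Big(\frac{\sqrt u-\sqrt l}{\sqrt u+\sqrt l}\Big)^2 .
\]
Our theorem says that some ESD has positive density exactly on $U$ if and only if $\gamma\le\Gamma$ or $\gamma\ge1/\Gamma$. At these two values the only possible PSD is a point mass.

Second, take $l,u=\frac83\mp\frac{3\sqrt3}2$, for which $\Gamma=(16-\sqrt{13})/(16+\sqrt{13})\approx0.632$, and remove the midpoint $8/3$ from $U$. For $H=0.9\,\delta_1+0.1\,\delta_3$ and $\gamma=5/9$, the map \eqref{eq:Z} below is
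\[
Z(w)=\frac83+\frac{(w-2)^3}{(w-2)^2-1}.
\]
Its critical values are $l$, $8/3$ and $u$, and the density is positive exactly on $(l,8/3)\cup(8/3,u)$. There is one atom for each cluster, so by our theorem $5/9\approx0.556$ is the new threshold.

Thus, at $\gamma=0.6$, an ESD can fill the interval $(l,u)$. But no population at all gives an ESD that is supported in $[l,u]$ and has density zero at the single point $8/3$.

\subsection{Highlights}

\begin{enumerate}
\item {\bf All supports.} Every nonempty bounded open set at positive distance to the right of the origin is the set where some limit density is positive. We find the exact range of $\gamma$ for which this happens (Theorem \ref{thm:main}). For $p<n$, this is a sharp lower bound on $n/p$ in terms of the observed support.
\item {\bf A Schwarz lemma for limit spectra.} The support alone gives a sharp pointwise upper bound on the density. Equality at one point forces the population to have one atom per cluster (Theorem \ref{thm:compare}).
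\item {\bf The population from the edges.} A separated population and its aspect ratio are determined by the edges, through explicit formulas (Theorem \ref{thm:extremal}). For any other population, the distance of $\gamma$ from the threshold bounds the distance of $H$ from the extremal atoms.
\item {\bf A linear iteration.} The extremal density is the limit of an iteration that gains one binary digit per step, however many clusters there are and however small the gaps (Section \ref{sec:compute}).
\end{enumerate}

\subsection{Properties of the support}

\subsubsection{Background}

A \emph{pair} $(H,\gamma)$ consists of a probability measure $H$ with compact support in $(0,\infty)$ and a number $\gamma>0$, $\gamma\neq1$. Write $\C^+$ and $\C^-$ for the open upper and lower half-planes. Let $v$ be the Stieltjes transform of the companion measure $\gamma F+(1-\gamma)\delta_0$. For $z\in\C^+$, the value $v(z)$ is the unique solution in $\C^+$ of
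\begin{equation}\label{eq:silv}
z=-\frac1v+\gamma\int\frac{t\,dH(t)}{1+tv}.
\end{equation}
The ESD has mass $(1-1/\gamma)_+$ at zero. The rest has a continuous density $f=\Im v/(\pi\gamma)$ on $(0,\infty)$ \cite{sc}.

We call $\{f>0\}$ the \emph{positivity set} of the pair, and its connected components the \emph{clusters}. Two clusters may share an endpoint. The part of $H$ that \emph{belongs to} a cluster $I$ is its restriction to the interval $\{\Re(-1/v(x)):x\in I\}$. These parts are nonzero and add up to $H$ (Lemma \ref{lem:cap}). The pair is \emph{separated} if each part is a single atom. For a PSD with $J$ atoms, this means that there are $J$ clusters.

\subsubsection{Input and output}

Let $\cU$ be the family of nonempty bounded open sets $U\subset\R$ with $\inf U>0$. Write $I_k=(l_k,u_k)$ for the components of $U$. There may be infinitely many, and they need not be listed in order. A component with $l_k=\inf U$ is called the \emph{lowest} one; it need not exist. Put
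\[
s_k(y)=|(y-l_k)(y-u_k)|^{1/2},\qquad y\in\R .
\]
There are two regimes. In the regime $\gamma<1$, let $e_k=1$ for all $k$. In the regime $\gamma>1$, let $e_k=1$ if $I_k$ is the lowest component and $e_k=0$ otherwise. Consider the linear equation
\begin{equation}\label{eq:linear}
g(x)=\frac{s_k(x)}{2\pi}\left[\frac{e_k}{x\,s_k(0)}+\int_{U\setminus I_k}\frac{g(y)\,dy}{|x-y|\,s_k(y)}\right],\qquad x\in I_k .
\end{equation}
It has a unique bounded solution $g_U$ (Lemma \ref{lem:contract}). Define the \emph{capacity} and the \emph{threshold} by
\begin{equation}\label{eq:cap}
C(U)=\int_U g_U,\qquad
\Gamma=\begin{cases}C(U)/(1+C(U))&\text{in the regime }\gamma<1,\\ 1+1/C(U)&\text{in the regime }\gamma>1.\end{cases}
\end{equation}
All three objects depend on the regime. The capacity is positive, except in the regime $\gamma>1$ when $U$ has no lowest component. In that case $C(U)=0$ and there is no threshold.

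\subsubsection{Main results}

\begin{theorem}\label{thm:main}
{\bf The possible supports.} Let $\gamma>0$, $\gamma\ne1$. A set $U$ is the positivity set of some pair $(H,\gamma)$ if and only if $U\in\cU$ and
\begin{equation}\label{eq:main}
\frac{\min(\gamma,1)}{|1-\gamma|}\le C(U).
\end{equation}
If the inequality is strict, $H$ can be chosen to have a continuous density.

A nonempty compact set $S\subset(0,\infty)$ is the support of the density $f$ of some pair $(H,\gamma)$ if and only if $S$ is the closure of its interior and that interior satisfies \eqref{eq:main}.
\end{theorem}

\begin{theorem}\label{thm:extremal}
{\bf The extremal population.} Let $U\in\cU$ and fix a regime in which $C(U)>0$. Exactly one PSD $H_U$ has positivity set $U$ at aspect ratio $\Gamma$. The pair $(H_U,\Gamma)$ is separated, and its density is $f_U=|1-\Gamma|\,g_U/\Gamma$. Moreover $H_U=\sum_kw_k\delta_{t_k}$, where
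\begin{align}
w_k&=\int_{I_k}f_U+e_k\,(1-1/\Gamma)_+,\label{eq:w}\\
\frac1{t_k}&=|1-\Gamma|\left[\frac{e_k}{s_k(0)}+\int_{U\cap(0,l_k)}\frac{g_U}{s_k}-\int_{U\cap(u_k,\infty)}\frac{g_U}{s_k}\right].\label{eq:t}
\end{align}
\end{theorem}

We say that a pair \emph{fits in} $U$ if its positivity set is contained in $U$. When $\gamma>1$, we also require that its lowest cluster lies in the lowest component of $U$.

\begin{theorem}\label{thm:compare}
{\bf Comparison and stability.} Suppose that $(H,\gamma)$ fits in $U\in\cU$. Define $g_U$, $\Gamma$ and $t_k$ in the regime of $\gamma$. Then
\begin{equation}\label{eq:schwarz}
\frac{\gamma f(x)}{|1-\gamma|}\le g_U(x)\qquad\text{for all }x\in U,
\end{equation}
and
\begin{equation}\label{eq:stable}
\int\inf_k\Big(\frac t{t_k}-1\Big)^2dH(t)\le\frac\Gamma\gamma\cdot\frac{|\gamma-\Gamma|}{|1-\Gamma|}.
\end{equation}
The following are equivalent:
\begin{enumerate}
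\item equality holds in \eqref{eq:schwarz} at some point of $U$;
\item $\gamma=\Gamma$;
\item $(H,\gamma)$ is separated and its positivity set is $U$;
\item $(H,\gamma)=(H_U,\Gamma)$.
\end{enumerate}
\end{theorem}

Section \ref{sec:compute} shows how to solve \eqref{eq:linear}. The theorems are proved in Section \ref{sec:theory}. Section \ref{sec:apps} gives applications, and Section \ref{sec:related} discusses earlier work.

\section{Computation of the Threshold}\label{sec:compute}

Write \eqref{eq:linear} as $g=h+Tg$, where for $x\in I_k$
\[
h(x)=\frac{e_k\,s_k(x)}{2\pi x\,s_k(0)},\qquad (Tg)(x)=\frac{s_k(x)}{2\pi}\int_{U\setminus I_k}\frac{g(y)\,dy}{|x-y|\,s_k(y)}.
\]
The source term is bounded, since $0\le h\le(\sup U-\inf U)/(4\pi(\inf U)^2)$. The method is to start from $g_0=0$, iterate $g_{N+1}=h+Tg_N$, and insert the result in \eqref{eq:cap}, \eqref{eq:w} and \eqref{eq:t}.

We will use a form of Cauchy's formula several times. Let $N$ be holomorphic on $\C^+$ and $O(1/|z|)$ at infinity. Suppose that $N$ is continuous up to $\R$, except at finitely many points $a$ near which it is $O(|z-a|^{-1/2})$. Then
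\begin{equation}\label{eq:cauchy}
N(z)=\frac1\pi\int_\R\frac{\Im N(y)}{y-z}\,dy,\qquad z\in\C^+ .
\end{equation}
Indeed, Cauchy's theorem gives $\int N(y)(y-z)^{-1}dy=2\pi iN(z)$ and $\int N(y)(y-\bar z)^{-1}dy=0$. Subtract the conjugate of the second identity from the first.

Let $R_k(z)=\sqrt{(z-l_k)(z-u_k)}$ on $\C^+$, with $R_k(z)\sim z$ at infinity. Its boundary values are $-s_k$ to the left of $I_k$, $is_k$ on $I_k$, and $s_k$ to the right. In particular,
\begin{equation}\label{eq:sign}
R_k(y)(y-x)=s_k(y)\,|y-x|\qquad(x\in I_k,\ y\in\R\setminus I_k).
\end{equation}

\begin{lemma}\label{lem:contract}
{\bf Convergence of the iteration.} The operator $T$ preserves positivity and has norm at most $1/2$ on bounded measurable functions. Hence \eqref{eq:linear} has a unique bounded solution $g_U$. The iterates $g_N$ increase to it, and $\|g_U-g_N\|_\infty\le2^{1-N}\|h\|_\infty$.
\end{lemma}

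\begin{proof}
Apply \eqref{eq:cauchy} to $N=i/R_k$ and let $z\to x\in I_k$. By \eqref{eq:sign},
\[
\frac{s_k(x)}\pi\int_{\R\setminus I_k}\frac{dy}{|x-y|\,s_k(y)}=1 .
\]
So $\|T\|\le1/2$, and $g_U=\sum_{j\ge0}T^jh$.
\end{proof}

This rate assumes exact integration; we do not analyze quadrature error. The first iterate already gives a useful bound. Since $\int_{I_k}s_k(x)\,dx/x=\pi\{(l_k+u_k)/2-\sqrt{l_ku_k}\}$,
\begin{equation}\label{eq:lower}
C(U)\ge\int_Uh=\sum_ke_k\sinh^2\Big(\frac14\log\frac{u_k}{l_k}\Big).
\end{equation}
For a single interval $T=0$, so \eqref{eq:lower} is an equality. This gives the first example of Section \ref{sec:examples}.

\section{Theoretical Results}\label{sec:theory}

\subsection{Background}

We use the Nevanlinna representation in the following form \cite{donoghue}. Let $\Psi:\C^+\to\C^+\cup\R$ be holomorphic. Suppose that $\Psi$ extends meromorphically to a neighborhood of $\infty$, is real on the real axis there, and satisfies $\Psi(w)=aw+c+O(1/w)$. Then
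\begin{equation}\label{eq:nev}
\Psi(w)=aw+c+\int\frac{d\tau(s)}{s-w}
\end{equation}
for a unique finite, compactly supported measure $\tau\ge0$. On an interval where $\Psi$ extends continuously, $\tau$ has density $\Im\Psi/\pi$. In particular, $\Im\Psi(w)\ge a\Im w$, and equality at one point of $\C^+$ forces $\tau=0$. This is the Schwarz lemma at a boundary point.

Substitute $w=-1/v$ in \eqref{eq:silv}. The right side becomes
\begin{equation}\label{eq:Z}
Z(w)=w+\gamma\int\frac{tw}{w-t}\,dH(t)=w+c+\int\frac{d\nu(t)}{w-t},
\end{equation}
with $d\nu=\gamma t^2dH$ and $c=\gamma\int t\,dH$. We call $Z$ the \emph{map of the pair}.

Let $\cZ$ be the class of all functions $w+c+\int d\nu(t)/(w-t)$, where $c\in\R$ and $\nu$ is a nonzero finite positive measure with compact support in $\R$. For $Z\in\cZ$ put
\[
Q(w)=\int\frac{d\nu(t)}{|w-t|^2},\qquad b(u)=\inf\{y>0:Q(u+iy)\le1\},\qquad\Omega=\{u+iy:y>b(u)\}.
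\]
Then $\Im Z(w)=(1-Q(w))\Im w$. So on $\C^+$ the sign of $\Im Z$ is positive above the graph of $b$, zero on it, and negative below it. Also, $b(u)>0$ if and only if $Q(u)>1$.

\subsubsection{Summary of Biane's results}

Biane \cite{biane} proved the following for $c=0$, which loses no generality. It is the only result about the equation that we import.

\begin{lemma}[Biane]\label{lem:biane}
Let $Z\in\cZ$. The function $b$ is continuous. The map $Z$ sends $\Omega$ conformally onto $\C^+$ and extends to a homeomorphism of their closures. In particular, $\psi(u)=Z(u+ib(u))$ is an increasing homeomorphism of $\R$.
\end{lemma}

Write $\omega:\overline{\C^+}\to\overline\Omega$ for the inverse, and put
\[
U(Z)=\{x\in\R:\Im\omega(x)>0\}=\psi(\{b>0\}).
\]
This set is open and bounded. Each of its components $I$ is the image under $\psi$ of a component $(\alpha,\beta)$ of $\{b>0\}$. We call $(\alpha,\beta)$ the \emph{base} of $I$. We call
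\[
A=\{u+ib(u):\alpha<u<\beta\},\qquad D=\{u+iy:\alpha<u<\beta,\ 0<y<b(u)\}
\]
its \emph{arc} and its \emph{cap}. The half-plane $\C^+$ is the disjoint union of $\Omega$, the arcs and the caps. The map $Z$ sends $A$ bijectively onto $I$ and sends $D$ into $\C^-$. We write $D^*$ for the mirror image of $D$ in the real axis.

\subsubsection{Clusters and atoms}

\begin{lemma}\label{lem:cap}
{\bf The population of a cluster.} Let $Z\in\cZ$.
\begin{enumerate}
\item The measure $\nu$ is carried by the union of the bases, and every base has positive mass.
\item The map $Z:D\to\C^-$ is a bijection if and only if the restriction of $\nu$ to the base is a single atom.
\item In that case, $Z$ is a homeomorphism from the closure of $D^*$ onto $\overline{\C^+}\cup\{\infty\}$. It sends the atom to $\infty$, and it sends $[\alpha,\beta]$ onto $(\R\setminus I)\cup\{\infty\}$.
\end{enumerate}
\end{lemma}

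\begin{proof}
If $b(u)=0$, then $Q(u)\le1$, so $\nu([u-r,u+r])\le r^2$ for all $r>0$. The set $\{b=0\}\cap\supp\nu$ can be covered by $O(1/r)$ such intervals. Its mass is therefore $O(r)$, and hence zero. If a base $(\alpha,\beta)$ had mass zero, then $Q$ would be convex on $[\alpha,\beta]$. Since $Q(\alpha),Q(\beta)\le1$, this would contradict $Q>1$ on $(\alpha,\beta)$. This proves claim 1.

Let $\tilde D=D\cup(\alpha,\beta)\cup D^*$, which is a Jordan domain. Suppose that the base carries a single atom $t_*$. Then $Z$ is meromorphic in $\tilde D$ with one simple pole. It is continuous up to $\partial\tilde D$. At $\alpha$ this follows from dominated convergence, because $|w-t|\ge|\alpha-t|$ for $t\le\alpha\le\Re w$, and $Q(\alpha)\le1$. The point $\beta$ is similar.

The boundary $\partial\tilde D$ is mapped into the segment $\bar I$. By the argument principle, every value outside $\bar I$ is taken exactly once in $\tilde D$. Since $Z(D)\subset\C^-$, $Z(D^*)\subset\C^+$, and $Z$ is real or infinite on the base, the maps $D\to\C^-$ and $D^*\to\C^+$ are bijections. On the base, $Z'=1-Q<0$. So $Z$ decreases from $\inf I$ to $-\infty$ on $[\alpha,t_*)$, and from $+\infty$ to $\sup I$ on $(t_*,\beta]$. The mirror image of $A$ is mapped bijectively onto $I$. Thus $Z$ is a continuous bijection from the compact set $\overline{D^*}$ onto $\overline{\C^+}\cup\{\infty\}$. This proves claim 3 and half of claim 2.

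Conversely, suppose that $Z:D\to\C^-$ is a bijection. As $w\in D$ tends to the base, $Z(w)$ leaves every compact subset of $\C^-$, so $|(Z+i)/(Z-i)|\to1$. By Schwarz reflection, $Z$ extends meromorphically to $\tilde D$, with real or infinite values on the base. The extension is an open map that is injective on $D\cup D^*$, so it is injective. Hence it has at most one pole. On the base, $\nu$ is carried by the poles, and it is nonzero by claim 1.
\end{proof}

We call $Z\in\cZ$ \emph{separated} if every base carries a single atom. For the map of a pair, this agrees with the definition in the introduction.

\begin{lemma}\label{lem:pairs}
{\bf The maps of pairs.} A function $Z\in\cZ$ is the map of a pair if and only if $\supp\nu\subset(0,\infty)$, $Z(0)=0$ and $Z'(0)\ne0$. In that case $\gamma=1-Z'(0)$ and $dH=d\nu/(\gamma t^2)$. Moreover $v=-1/\omega$, the positivity set is $U(Z)$, and $U(Z)\in\cU$.
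\begin{enumerate}
\item If $\gamma<1$, then $b=0$ near $0$, $\omega(0)=0$, and $v(z)+(1-\gamma)/z$ is holomorphic near $0$.
\item If $\gamma>1$, then there is a lowest cluster, its base contains $0$, and $v$ is holomorphic near $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two sentences follow from \eqref{eq:Z}. For $z\in\C^+$, the point $-1/v(z)$ lies in $\C^+$ and is mapped by $Z$ to $z$. So it lies in $\Omega$ and equals $\omega(z)$. Since $Z(0)=0$, the function $\omega$ can vanish only at $0$.

To the left of $\supp\nu$, the function $Q$ is continuous and strictly increasing, with $Q(-\infty)=0$ and $Q(0)=\gamma$. If $\gamma<1$, then $b=0$ on $(-\infty,\delta]$ for some $\delta>0$. So $\inf U(Z)\ge\psi(\delta)>\psi(0)=0$, and near $0$ the function $\omega$ is the local inverse of $Z$.

If $\gamma>1$, then $Q(\alpha)=1$ for a unique $\alpha<0$. We have $b=0$ on $(-\infty,\alpha]$ and $b>0$ on $(\alpha,0]$. So there is a lowest cluster, and its base contains $0$. Its left endpoint $Z(\alpha)$ is positive, because $Z$ decreases on $(\alpha,0)$. Near $0$, the function $\omega$ is real on the real axis and extends by reflection. It does not vanish, since $0\notin\overline\Omega$.
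\end{proof}

\subsection{Our approach}

The Stieltjes transform describes $Z$ only on $\Omega$. We use $Z$ on the whole upper half-plane. When $w$ crosses an arc, $Z(w)$ crosses the real axis through the corresponding cluster. It can return to $\C^+$ only through the same cluster, because different caps are disjoint. We record this constraint in a Riemann surface.

Let $U\subset\R$ be any nonempty bounded open set with components $I_k$. For each $k$, take a copy of the slit plane $\Pi_k=\C^+\cup I_k\cup\C^-$. Identify the upper half-planes of all these copies, and keep the lower half-planes distinct. The result is a connected Riemann surface $\cR_U$, with charts $\Pi_k$ and a natural projection $P:\cR_U\to\C$. It has one \emph{upper sheet}, and one \emph{lower sheet} attached along each $I_k$.

The surface is simply connected by van Kampen's theorem, since the $\Pi_k$ are simply connected and any two or more of them intersect in $\C^+$. The projection $P$ omits a real half-line, so $\cR_U$ carries a nonconstant bounded holomorphic function. By the uniformization theorem, $\cR_U$ is conformally equivalent to the disc.

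We first show that the uniformizing map produces a separated element of $\cZ$. Every other element with support in $U$ factors through it. The Schwarz lemma then gives the inequalities, and comparing the two sheets that meet along $I_k$ gives the linear equation.

\subsection{The extremal map}

\begin{lemma}\label{lem:exist}
{\bf Existence.} Let $U\subset\R$ be nonempty, bounded and open. There is a conformal bijection $\chi:\cR_U\to\C^+$ such that $Z_U=P\circ\chi^{-1}$ belongs to $\cZ$, has $c=0$, is separated, and satisfies $U(Z_U)=U$. The map $\chi$ sends the upper sheet onto $\Omega$ and the $k$-th lower sheet onto the cap of $I_k$.
\end{lemma}

\begin{proof}
Start with a conformal bijection $\chi_0$ from $\cR_U$ onto the unit disc. Choose $r$ with $U\subset(-r,r)$. If $z$ in the upper sheet tends to $\infty$, or to a real point $x$ with $|x|>r$, then it leaves every compact subset of $\cR_U$. Hence $|\chi_0(z)|\to1$. By reflection, the restriction of $\chi_0$ to the upper sheet extends holomorphically to a full neighborhood of $\infty$.

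This extension sends the upper side of the real axis into the disc and the lower side outside it, so it is locally injective. Compose $\chi_0$ with a suitable M\"obius map from the disc onto $\C^+$. We obtain $\chi$ with $\chi(z)=z+O(1/z)$ on the upper sheet, real on the real axis near $\infty$.

By \eqref{eq:nev}, $\Im\chi\ge\Im P$ on the upper sheet. On the rest of $\cR_U$, we have $\Im P\le0<\Im\chi$. So $w-Z_U(w)$ has nonnegative imaginary part on $\C^+$. Near $\infty$, the map $Z_U$ is the local inverse of $\chi$. Therefore $w-Z_U(w)$ is holomorphic there, real on the real axis, and $O(1/w)$. By \eqref{eq:nev}, $Z_U(w)=w+\int d\nu_U(t)/(w-t)$ with $\nu_U\ge0$ finite and compactly supported. We have $\nu_U\ne0$, because $Z_U$ takes values in $\C^-$.

The set $\Omega=\{\Im Z_U>0\}$ is the image of the upper sheet. The arcs are the points of $\C^+$ where $Z_U$ is real, and the real values of $P$ are exactly the points of $U$. Hence $U(Z_U)=U$. The caps are the components of $\{\Im Z_U<0\}$, so they are the images of the lower sheets. The arc $\chi(I_k)$ borders only the cap of $I_k$, which is therefore the image of the $k$-th lower sheet. Thus $Z_U$ maps each cap bijectively onto $\C^-$. By Lemma \ref{lem:cap}, it is separated.
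\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:factor}
{\bf Factorization.} Let $Z\in\cZ$ and $U(Z)\subset U$. Then $Z=Z_U\circ\Phi$, where $\Phi:\C^+\to\C^+$ has the form
\begin{equation}\label{eq:Phi}
\Phi(w)=w+c+\int\frac{d\tau(s)}{s-w}
\end{equation}
with $\tau\ge0$ finite and compactly supported. The map $\Phi$ sends the domain $\Omega$ of $Z$ into that of $Z_U$. It sends the cap of any component of $U(Z)$ contained in $I_k$ into the cap of $I_k$. Finally, $\tau=0$ if and only if $U(Z)=U$ and $Z$ is separated.
\end{lemma}

\begin{proof}
Let $I$ be a component of $U(Z)$, with arc $A$ and cap $D$. It lies in a unique $I_k$. The set $\Omega\cup A\cup D$ is open, and $Z$ maps it into $\Pi_k$. Reading $Z$ in the chart $\Pi_k$, we get a holomorphic map from this set to $\cR_U$.

As $I$ varies, these open sets cover $\C^+$. Any two of them intersect in $\Omega$, where both maps take their values in the upper sheet and agree. So they define a holomorphic map $L:\C^+\to\cR_U$ with $P\circ L=Z$.

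Put $\Phi=\chi\circ L$. Then $Z_U\circ\Phi=Z$, and the claims about domains and caps follow from Lemma \ref{lem:exist}. Near $\infty$, the map $\Phi$ is the composition of $Z$ with the extension of $\chi$ from the upper sheet. So it is real on the real axis and equals $w+c+O(1/w)$. Now \eqref{eq:nev} gives \eqref{eq:Phi}.

If $\tau=0$, then $Z(w)=Z_U(w+c)$, so $Z$ is separated and $U(Z)=U$. Conversely, suppose that $U(Z)=U$ and that $Z$ is separated. By Lemmas \ref{lem:biane} and \ref{lem:cap}, $L$ maps $\Omega$, the arcs and the caps bijectively onto the upper sheet, the $I_k$ and the lower sheets. So $\Phi$ is an automorphism of $\C^+$. Being asymptotic to $w$ at infinity, it is a translation.
\end{proof}

\subsection{Correctness of the threshold}

From now on $U\in\cU$. In the regime $\gamma>1$, we assume that $U$ has a lowest component. We turn $Z_U$ into the map of a pair by moving the origin to a suitable zero.

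In the regime $\gamma<1$, let $a=\psi^{-1}(0)$, where $\psi$ is the boundary map of $Z_U$. Then $a<\psi^{-1}(\inf U)$. The function $b$ vanishes to the left of $\psi^{-1}(\inf U)$, and $\nu_U$ has no mass there. On that half-line, $Q$ is strictly increasing and at most $1$. Hence $Z_U(a)=0$ and $Z_U'(a)>0$.

In the regime $\gamma>1$, let $(\alpha,\beta)$ be the base of the lowest component and $t_*$ its atom. Then $t_*=\min\supp\nu_U$. On $[\alpha,t_*)$, the map $Z_U$ decreases from $\inf U>0$ to $-\infty$. Let $a$ be its zero there, so that $Z_U'(a)<0$.

In both regimes put
\[
Z_*(w)=Z_U(w+a),\qquad\Gamma_*=1-Z_U'(a).
\]
By Lemma \ref{lem:pairs}, $Z_*$ is the map of a separated pair $(H_*,\Gamma_*)$ in the given regime, with positivity set $U$. We use a star for all objects attached to this pair. Lemma \ref{lem:linear} will show that $\Gamma_*=\Gamma$.

\begin{lemma}\label{lem:nec}
{\bf Necessity.} Suppose that $(H,\gamma)$ fits in $U$, and let $Z$ be its map. Then $Z=Z_*\circ\Phi$, where $\Phi$ has the form \eqref{eq:Phi}, is holomorphic and real on the real axis near $0$, and satisfies $\Phi(0)=0$. Moreover,
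\begin{equation}\label{eq:theta}
\theta:=\Phi'(0)=\frac{1-\gamma}{1-\Gamma_*}=1+\int\frac{d\tau(s)}{s^2}\ge1,
\end{equation}
and
\begin{equation}\label{eq:ptwise}
\frac{\gamma f(x)}{|1-\gamma|}\le\frac{\Gamma_*f_*(x)}{|1-\Gamma_*|},\qquad x\in U.
\end{equation}
Equality in \eqref{eq:ptwise} at some point of $U$ implies $\tau=0$.
\end{lemma}

\begin{proof}
Take the map from Lemma \ref{lem:factor} and subtract $a$. This gives $Z=Z_*\circ\Phi$.

Let $W_*$ be the domain $\Omega_*$ if $\gamma<1$, and the lowest cap of $Z_*$ if $\gamma>1$. Define $W$ in the same way for $Z$. By Lemma \ref{lem:pairs}, both sets contain a small upper half-disc centered at $0$. The map $Z_*$ is injective on $W_*$. Since the pair fits in $U$, we have $\Phi(W)\subset W_*$.

Let $\tilde\Phi$ be $Z$ followed by the local inverse of $Z_*$ at $0$. It is holomorphic near $0$ and real on the real axis, with $\tilde\Phi(0)=0$ and $\tilde\Phi'(0)=(1-\gamma)/(1-\Gamma_*)>0$. So for small $w\in\C^+$, both $\Phi(w)$ and $\tilde\Phi(w)$ lie in $W_*$. They have the same image under $Z_*$, and hence they are equal. Thus $\Phi$ extends across $0$, the measure $\tau$ vanishes near $0$, and differentiating \eqref{eq:Phi} gives \eqref{eq:theta}.

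Next consider $\Psi(\zeta)=-1/\Phi(-1/\zeta)$. It maps $\C^+$ to itself and equals $\zeta/\theta+O(1)$ at infinity. By \eqref{eq:nev}, $\Im\Psi(\zeta)\ge\Im\zeta/\theta$. We have $\Phi\circ\omega=\omega_*$ on $\C^+$, and by continuity on $U(Z)$. So for $x\in U(Z)$,
\[
\pi\Gamma_*f_*(x)=\Im\Psi(v(x))\ge\Im v(x)/\theta=\pi\gamma f(x)/\theta .
\]
This is \eqref{eq:ptwise}. At the other points of $U$ the inequality is strict, because $f=0<f_*$.

If equality holds at $x\in U(Z)$, then $v(x)\in\C^+$, so $\Psi$ is affine. Then $\Phi$ is an automorphism of $\C^+$, and $\tau=0$.
\end{proof}

\begin{lemma}\label{lem:suff}
{\bf Sufficiency.} Let $\gamma>0$ satisfy $\theta=(1-\gamma)/(1-\Gamma_*)>1$. Then some pair $(H,\gamma)$ has positivity set $U$, and $H$ has a continuous density.
\end{lemma}

\begin{proof}
Put $\gamma_0=1-1/\theta\in(0,1)$ and $\rho=\gamma_0/\Gamma_*$. We claim that $\rho<1$. This is clear if $\Gamma_*>1$. If $\Gamma_*<1$, then $\gamma_0=(\Gamma_*-\gamma)/(1-\gamma)<\Gamma_*$.

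Let $Z_0$ be the map of the pair $(H_*,\gamma_0)$ and $\omega_0$ its inverse. By \eqref{eq:Z}, $Z_0(w)-w=\rho\,(Z_*(w)-w)$. Define $Z=Z_*\circ\omega_0$ on $\C^+$. Then
\[
Z(w)=w+(1/\rho-1)\,(w-\omega_0(w)).
\]
Apply \eqref{eq:nev} to $\omega_0$. It shows that $Z\in\cZ$, and that its measure $\nu$ has the continuous density $(1/\rho-1)\Im\omega_0/\pi$.

By Lemma \ref{lem:pairs}, this density is supported in $(0,\infty)$, and $\omega_0(0)=0$, $\omega_0'(0)=1/(1-\gamma_0)=\theta$. So $Z(0)=0$ and $Z'(0)=(1-\Gamma_*)\theta=1-\gamma$. Thus $Z$ is the map of a pair $(H,\gamma)$ in which $H$ has a continuous density.

For $z\in\C^+$, the point $Z_0(\omega_*(z))=\rho z+(1-\rho)\omega_*(z)$ lies in $\C^+$. Hence $\omega_*(z)\in\Omega_0$, and $Z(Z_0(\omega_*(z)))=Z_*(\omega_*(z))=z$. Therefore
\[
\omega(z)=\rho z+(1-\rho)\,\omega_*(z).
\]
On the real axis, $\Im\omega=(1-\rho)\Im\omega_*$. So $U(Z)=U$.
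\end{proof}

\subsection{Correctness of the linear equation}

\begin{lemma}\label{lem:linear}
{\bf Identification of the extremal pair.} We have $\Gamma_*f_*/|1-\Gamma_*|=g_U$ and $\Gamma_*=\Gamma$. The weights and atoms of $H_*$ are given by \eqref{eq:w} and \eqref{eq:t}.
\end{lemma}

\begin{proof}
Put $g=\Gamma_*f_*/|1-\Gamma_*|$, which is bounded. Fix $k$, and let $w_k\delta_{t_k}$ be the part of $H_*$ that belongs to $I_k$. Let $\omega_k$ be the inverse of the homeomorphism in claim 3 of Lemma \ref{lem:cap}, for the map $Z_*$ and the cluster $I_k$. It is holomorphic on $\C^+$ and continuous on $\overline{\C^+}\cup\{\infty\}$. It equals $\overline{\omega_*}$ on $I_k$ and is real on $\R\setminus I_k$. Since $Z_*$ has residue $\Gamma_*w_kt_k^2$ at $t_k$, the function $v_k=-1/\omega_k$ satisfies
\begin{equation}\label{eq:vk}
v_k(z)=-\frac1{t_k}+\frac{\Gamma_*w_k}z+O(z^{-2}),\qquad z\to\infty .
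\end{equation}

The function $\omega_k$ has a zero only if the closed base contains $0$. This happens exactly when $\Gamma_*>1$ and $I_k$ is the lowest cluster. The zero is then at $z=0$, where $v_k(z)=(\Gamma_*-1)/z+O(1)$.

Let $Y=v_*-v_k$. By the last paragraph and Lemma \ref{lem:pairs}, in both regimes $Y(z)+e_k|1-\Gamma_*|/z$ is holomorphic near $0$. Elsewhere $Y$ is continuous on $\overline{\C^+}$, and $Y(\infty)=1/t_k$. On the real axis,
\[
Y=2\pi i\,\Gamma_*f_*\ \text{ on }I_k,\qquad\Im Y=\pi\Gamma_*f_*\ \text{ on }\R\setminus(I_k\cup\{0\}).
\]
So $Y/R_k$ is real on $I_k$. Subtract its pole at $0$ and apply \eqref{eq:cauchy}. We obtain
\begin{equation}\label{eq:master}
\frac{Y(z)}{R_k(z)}=|1-\Gamma_*|\left[\frac{e_k}{R_k(0)\,(0-z)}+\int_{U\setminus I_k}\frac{g(y)\,dy}{R_k(y)\,(y-z)}\right].
\end{equation}

Let $z\to x\in I_k$ in \eqref{eq:master}. The left side tends to $2\pi\Gamma_*f_*(x)/s_k(x)$. By \eqref{eq:sign}, $g$ solves \eqref{eq:linear}. So $g=g_U$ by Lemma \ref{lem:contract}. Since $\int f_*=\min(1,1/\Gamma_*)$, we get $C(U)=\min(\Gamma_*,1)/|1-\Gamma_*|$. This says that $\Gamma_*=\Gamma$.

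Next, multiply \eqref{eq:master} by $z$ and let $z\to\infty$. This gives \eqref{eq:t}.

Finally, apply \eqref{eq:cauchy} to $v_k(z)+1/t_k-e_k(\Gamma-1)_+/z$. Its imaginary part is $-\pi\Gamma f_*$ on $I_k$ and zero on the rest of $\R$. So it equals $\Gamma\int_{I_k}f_*(y)(z-y)^{-1}dy$. Comparing the coefficient of $1/z$ with \eqref{eq:vk} gives \eqref{eq:w}.
\end{proof}

We can now assemble the lemmas. Note that for $\gamma$ in the regime of $\Gamma$, inequality \eqref{eq:main} is equivalent to $|1-\gamma|\ge|1-\Gamma|$.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:extremal}]
Let $U$ be the positivity set of a pair. By Lemma \ref{lem:pairs}, $U\in\cU$ and the pair fits in $U$. So \eqref{eq:theta} gives \eqref{eq:main}.

Conversely, suppose that \eqref{eq:main} holds. Then $C(U)>0$, so $U$ has a lowest component if $\gamma>1$. At equality, use $H_*$. If the inequality is strict, use Lemma \ref{lem:suff}.

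Now let $S$ be the support of the density of a pair. Then $S$ is the closure of the positivity set, and hence of its own interior. The pair fits in that interior: if $\gamma>1$, the lowest cluster starts at $\min S$ and so lies in the lowest component. Thus the interior satisfies \eqref{eq:main}, by \eqref{eq:theta}. For the converse, take $U$ to be the interior of $S$. This proves Theorem \ref{thm:main}.

If a pair $(H,\Gamma)$ fits in $U$, then $\theta=1$ in \eqref{eq:theta}, so $\tau=0$. Since $\Phi(0)=0$, the map $\Phi$ is the identity, and $H=H_*$. Together with Lemma \ref{lem:linear}, this proves Theorem \ref{thm:extremal}, with $H_U=H_*$.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Inequality \eqref{eq:schwarz} follows from \eqref{eq:ptwise} and Lemma \ref{lem:linear}. Statements 1, 2 and 3 each imply $\tau=0$, by Lemma \ref{lem:nec}, by \eqref{eq:theta} and by Lemma \ref{lem:factor} respectively. In turn, $\tau=0$ implies statement 4, which implies the other three.

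It remains to prove \eqref{eq:stable}. Apply \eqref{eq:nev} to $-1/(\Phi-t_k)$. This gives a compactly supported probability measure $\kappa_k$ with
\[
\frac1{\Phi(w)-t_k}=\int\frac{d\kappa_k(t)}{w-t}.
\]
The left side is holomorphic and real on the real axis near $0$, so $\kappa_k$ vanishes near $0$. Its value and its derivative at $w=0$ give $\int t^{-1}d\kappa_k=1/t_k$ and $\int t^{-2}d\kappa_k=\theta/t_k^2$. Hence
\begin{equation}\label{eq:var}
\int\Big(1-\frac{t_k}t\Big)^2d\kappa_k(t)=\theta-1 .
\end{equation}

The factorization $Z=Z_*\circ\Phi$ reads
\[
Z(w)=\Phi(w)+\text{const}+\sum_k\frac{\Gamma w_kt_k^2}{\Phi(w)-t_k}.
\]
By uniqueness of the representing measure, $\nu+\tau=\sum_k\Gamma w_kt_k^2\,\kappa_k$. Recall that $d\nu=\gamma t^2dH$ and $\tau\ge0$. So
\[
\gamma\int\inf_j\Big(\frac t{t_j}-1\Big)^2dH(t)
\le\sum_k\Gamma w_k\int\frac{t_k^2}{t^2}\Big(\frac t{t_k}-1\Big)^2d\kappa_k(t)=\Gamma(\theta-1),
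\]
by \eqref{eq:var}. Since $\theta-1=|\gamma-\Gamma|/|1-\Gamma|$, this is \eqref{eq:stable}.
\end{proof}

The constant in \eqref{eq:stable} cannot be lowered. Fix $\gamma<1$ and let $H=\frac12(\delta_{1-\varepsilon}+\delta_{1+\varepsilon})$ with $\varepsilon\to0$. There is then one cluster $(l,u)$. Near $w=1\pm\sqrt\gamma$, the map $Z$ differs from that of $\delta_1$ by $\gamma\varepsilon^2w^2/(w-1)^3+O(\varepsilon^4)$. So the edges are $(1\pm\sqrt\gamma)^2(1\pm\varepsilon^2/\sqrt\gamma)+O(\varepsilon^4)$. The formula for one interval gives $\Gamma-\gamma=(1-\gamma)\varepsilon^2+O(\varepsilon^4)$, and the extremal atom is $1+O(\varepsilon^2)$. Both sides of \eqref{eq:stable} are therefore $\varepsilon^2(1+o(1))$.

\section{Applications}\label{sec:apps}

\subsection{Supports for general populations}

The first application answers the question raised in \cite[Section 3.4]{dobriban}. At every aspect ratio, the positivity set has no local structure beyond being open.

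\begin{corollary}
Let $\gamma>0$, $\gamma\neq1$, and let $V\subset(1,\infty)$ be any bounded open set. There is a PSD with a continuous density for which $\{f>0\}\cap[1,\infty)=V$.
\end{corollary}

\begin{proof}
Take $U=(\delta,1)\cup V$. By \eqref{eq:lower}, $C(U)\ge\sinh^2(\frac14\log(1/\delta))$ in both regimes. For small $\delta$, the inequality \eqref{eq:main} is strict.
\end{proof}

For example, let $E\subset[2,3]$ be a Cantor set of positive measure, built by removing middle intervals. With $V=(2,3)\setminus E$, the support contains $[2,3]$, but the density vanishes on $E$. If $V$ consists of the intervals removed at odd stages, then the boundary of the support contains $E$. In the second case the support has infinitely many components and there is no highest cluster. So the finiteness used in \cite{dobriban} and the edge regularity used in \cite{hhn,ky} cannot be deduced from compact support and a continuous population density.

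\subsection{Recovering the population from the edges}

\begin{corollary}
Fix $J\ge1$ and a regime. The map that sends a pair to its list of edges is a bijection from the separated pairs with $J$ atoms onto the lists
\[
0<l_1<u_1\le l_2<u_2\le\dots\le l_J<u_J .
\]
Its inverse is given by \eqref{eq:linear}--\eqref{eq:cap} and \eqref{eq:w}--\eqref{eq:t}.
\end{corollary}

\begin{proof}
The map is onto by Theorem \ref{thm:extremal}. It is one-to-one because statement 3 of Theorem \ref{thm:compare} implies statement 4.
\end{proof}

In practice $\gamma$ is known, which gives a test of the model. Compute $\Gamma$ from the positivity set. If $\gamma$ is closer to $1$ than $\Gamma$ is, then no population explains the spectrum. If $\gamma=\Gamma$, then the population is separated. Otherwise \eqref{eq:stable} bounds its spread around the atoms $t_k$. These are statements about limit spectra; we do not study sampling error in the edges.

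\subsection{The shortest spectrum}

The capacity also has an elementary upper bound, which says that white data have the shortest spectrum on a logarithmic scale. The proof follows Pommerenke's computation of the analytic capacity of linear sets \cite{pommerenke}.

\begin{theorem}\label{thm:short}
For every pair, with positivity set $U$,
\[
\int_U\frac{dx}x\ge2\log\left|\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\right| ,
\]
with equality if and only if $H$ is a point mass. Consequently, for every $U\in\cU$ and in the regime $\gamma<1$,
\[
\sum_k\sinh^2\Big(\frac14\log\frac{u_k}{l_k}\Big)\le C(U)\le\sinh^2\Big(\frac14\sum_k\log\frac{u_k}{l_k}\Big).
\]
\end{theorem}

\begin{proof}
Put
\[
\varphi(z)=\frac{1+zv(z)}{\sqrt\gamma}=\sqrt\gamma\int\frac{yf(y)\,dy}{y-z}=-\sqrt\gamma\int\frac{t\,dH(t)}{\omega(z)-t}.
\]
The middle expression shows that $\varphi$ maps $\C^+$ to itself, vanishes at $\infty$, and has $\varphi(0)=\min(\sqrt\gamma,1/\sqrt\gamma)$. The last expression and Cauchy--Schwarz give $|\varphi|^2\le Q(\omega)<1$ on $\C^+$.

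So $\log\{(1+\varphi)/(1-\varphi)\}$ has imaginary part in $(0,\pi/2)$. By \eqref{eq:nev}, it equals $\int\xi(y)(y-z)^{-1}dy$ with $0\le\xi\le1/2$. Off $U$, the boundary values of $\varphi$ are real, and they equal $\pm1$ only on a null set. Hence $\xi=0$ almost everywhere off $U$. At $z=0$ we get
\[
\log\frac{1+\varphi(0)}{1-\varphi(0)}\le\frac12\int_U\frac{dy}y,
\]
which is the first inequality.

Equality forces $\xi=1/2$ almost everywhere on $U$, so $|\varphi(x)|=1$ at some $x\in U$. Then Cauchy--Schwarz is an equality, and $t/(\omega(x)-t)$ is constant $H$-almost everywhere. So $H$ is a point mass. Point masses do give equality, since their edges are proportional to $(1\pm\sqrt\gamma)^2$.

For the upper bound on $C(U)$, apply the first inequality to $(H_U,\Gamma)$ and use $C(U)=\Gamma/(1-\Gamma)$. The lower bound is \eqref{eq:lower}.
\end{proof}

\subsection{Deformed Wigner matrices}

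Lemmas \ref{lem:exist} and \ref{lem:factor} also settle the additive problem. Let $\mathrm{sc}_t$ be the semicircle law of variance $t$, and let $\mu$ be a compactly supported probability measure. The free convolution $\mu\boxplus\mathrm{sc}_t$ has density $\Im\omega/(\pi t)$, where $Z(w)=w+t\int d\mu(y)/(w-y)$ \cite{biane}.

\begin{corollary}
Let $U\subset\R$ be nonempty, bounded and open. Let $\sigma$ be the bounded solution of $\sigma=s_k/(2\pi)+T\sigma$ on each $I_k$. Then $U$ is the positivity set of the density of $\mu\boxplus\mathrm{sc}_t$, for some compactly supported $\mu$, if and only if $0<t\le\int_U\sigma$.
\end{corollary}

\begin{proof}
Let $t_U=\nu_U(\R)$. Expanding $Z=Z_U\circ\Phi$ at infinity gives $t=t_U-\tau(\R)\le t_U$. Conversely, take $\mu=(\nu_U/t_U)\boxplus\mathrm{sc}_{t_U-t}$. Then $\mu\boxplus\mathrm{sc}_t=(\nu_U/t_U)\boxplus\mathrm{sc}_{t_U}$, whose positivity set is $U$.

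To identify $t_U$, let $\omega_U$ be the inverse of $Z_U$, and define $\omega_k$ from $Z_U$ as in Lemma \ref{lem:linear}. Apply \eqref{eq:cauchy} to $(\omega_U-\omega_k)/R_k-1$. As in that lemma, we find that $\Im\omega_U/\pi$ solves the equation for $\sigma$. Its integral is $t_U$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{The forward problem}

Silverstein and Choi \cite{sc} and Biane \cite{biane} describe the support for a given population, and \cite{dobriban} computes it for atomic populations. The identity between the mass of a cluster and the mass of its population, which appears in \eqref{eq:w}, is known from the exact separation theorem of Bai and Silverstein \cite{bs}.

For general free convolutions, Moreillon and Schnelli \cite{ms} and Belinschi, Bercovici and Ho \cite{bbh} bound the number of components of the support in terms of the inputs. Huang \cite{huang} constructed a measure whose free convolution powers have infinitely many components. These works go from the inputs to the support. We know of no earlier characterization of the supports that can occur.

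\subsection{Angelesco systems}

This is the closest earlier work. For finitely many intervals with disjoint closures, $\cR_U$ is one half of the genus-zero surface from the theory of Angelesco multiple orthogonal polynomials \cite{gr}. Aptekarev, Denisov and Yattselev \cite[Proposition 2.1]{ady} use its uniformizing map for two intervals. Their recurrence coefficients play the role of the masses and atoms of $\nu_U$. The same type of surface underlies the analysis of Gaussian matrices with an external source \cite{bk}.

For such sets, the existence of a separated model with given edges can be extracted from that construction. The factor $1/2$ in Lemma \ref{lem:contract} reflects the Angelesco interaction, in which each interval acts on itself twice as strongly as on the others. Our contribution is the extremal property of this model among \emph{all} populations (Lemma \ref{lem:factor}), and the construction for arbitrary open sets. The sharp threshold, the pointwise bound and the stability estimate all come from these two steps. The interpolation in Lemma \ref{lem:suff} adapts the semigroup property of the semicircle law.

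\subsection{Population spectrum estimation}

Mestre \cite{mestre} estimates separated population eigenvalues by contour integrals of the empirical Stieltjes transform. Ledoit and Wolf \cite{lw} fit a general PSD by numerically inverting the forward map. Both use all the sample eigenvalues. Our results describe the information that is already contained in the support. We do not claim that estimators based on the edges are statistically efficient.

Our theorems assume that $H$ has compact support in $(0,\infty)$ and that $\gamma\ne1$. They also assume that the rows share one covariance matrix. We do not know whether \eqref{eq:main}, in the regime $\gamma<1$, remains necessary for data with a general variance profile.

\end{document}
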